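# THE EXACT STEPSIZE RANGE OF THE MEMORY EFFICIENT INCREMENTAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun's incremental gradient method minimizes the sum of $m$ smooth functions and a convex regularizer using a running average of all past gradients. We ask what limits its stepsize. Suppose that the $i$th function has curvature between $\mu_i\ge0$ and $L_i>\mu_i$. We prove that a constant effective stepsize $h$ gives convergence on all such problems with bounded level sets if and only if $hm\sum_i(L_i-\mu_i)<4$. On bounded domains this restriction is caused only by discontinuities of the Hessians: for twice continuously differentiable functions, every constant stepsize works. Every constant stepsize also works for the lasso, regularized logistic regression, and L2-loss support vector regression.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+P(x),\qquad f(x):=\sum_{i=1}^mf_i(x),\tag{1}$$

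where each $f_i$ has a Lipschitz continuous gradient and $P:\mathbb R^n\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous. In regression and classification, typically $f_i(x)=\phi_i(a_i^Tx)$. The lasso, logistic regression, and L2-loss support vector regression use, respectively,

$$\phi_i(t)=\tfrac12(t-b_i)^2,\qquad \phi_i(t)=\tfrac1m\log(1+e^{-t}),\qquad \phi_i(t)=\max(|t-b_i|-\varepsilon,0)^2.\tag{2}$$

Incremental gradient methods evaluate one $\nabla f_i$ per iteration. The classical method needs a vanishing stepsize. The aggregated methods of [4, 12, 14] allow a constant stepsize of order $1/(m\sum_iL_i)$, where $L_i$ is a Lipschitz constant of $\nabla f_i$, but they store $m$ gradients. Yun [16] reduced the storage to $O(n)$ by taking proximal steps along the average of all past gradients, a quantity also used in dual averaging [9, 15]. He showed that bounded iterates have a stationary cluster point, under a stepsize condition that forces the displacement in the $j$th cycle to be $o(1/j)$ on average. No rate was given, and the use of a constant stepsize was left open.

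We ask a more basic question: *which property of the functions $f_i$, if any, limits the stepsize of this method?* For gradient descent it is the size of the curvature. Here the answer is different. Let the method use stepsize $\alpha$ and scaling matrix $\sigma I$, so that its effective stepsize is $\alpha/\sigma$. Let the curvature of $f_i$ lie in $[\mu_i,L_i]$, and put

$$\bar\kappa:=\frac{\alpha m}{4\sigma}\sum_{i=1}^m(L_i-\mu_i).\tag{3}$$

For $0\le\mu_i<L_i$ and problems with bounded level sets, we prove the following.

1. If $\bar\kappa<1$, then $F(x^k)-\min F=O(k^{-\theta})$ for all $\theta<(1-\bar\kappa)/3$ and every regularizer. No exponent above $(1-\bar\kappa)/2$ holds for all problems.
2. If $\bar\kappa\ge1$, there is a problem in $\mathbb R^5$ whose iterates are bounded and have no stationary cluster point.
3. In the convergence statement, a loss such as (2) may be omitted from the sum (3). So may any $C^2$ function, if the iterates are bounded. When all terms are omitted, there is no stepsize restriction.

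The closest analyses concern $m=1$ and $P\equiv0$. The method is then a heavy ball method with momentum $k/(k+1)$. It discretizes the averaged gradient system $\ddot x+\dot x/t+\nabla f(x)=0$ of Cabot, Engler, and Gadat [5], with $t$ proportional to $\sqrt k$. Our exponent $1/3$ corresponds to the rate $t^{-2/3}$ known for this system [1, 2]. We borrow from Marumo and Takeda [8] and Orvieto [10] the idea of measuring the change in energy by the error of the trapezoidal rule. They restart the method or tune it to bounds on the derivatives. We do neither, and we must also handle the cyclic order and the proximal step without losing a constant factor.

Van Scoy and Lessard [13] showed that continuity of the Hessian can improve the asymptotic rate of a momentum method. Here it enlarges the stepsize range from a bounded interval to a half-line. In contrast, the heavy ball cycles of Goujaud, Taylor, and Dieuleveut [6] persist for $C^\infty$ functions. Our use of subgradient inequalities between several iterates is in the spirit of [7], and our examples are built by interpolation, as in [6, 11].

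Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may depend on the problem, the parameters, and $x^0$, but not on the iteration index.

## 2. Memory efficient incremental gradient method

This section states the method and proves four lemmas needed for Theorem 3.1. The functions $f_i$ need not be convex here.

**Assumption 1.** There are constants with $|\mu_i|\le L_i$ such that $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex on $\mathbb R^n$.

**Assumption 2.** $F$ has bounded level sets, and $\|\nabla f_i(x)\|^2\le C(1+F(x)-\min F)$ for all $i$ and all $x\in\operatorname{dom}P$.

The inequality in Assumption 2 is automatic if $\operatorname{dom}P$ is bounded. It is also automatic if all $f_i$ are convex, since then $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L_i(F(x)-F(x^*))$ for a minimizer $x^*$.

**Algorithm 1** ([16], with constant parameters). Fix $\alpha\in(0,1]$, $\sigma>0$, $x^0\in\operatorname{dom}P$, and $g^{-1}=0$. For $k=0,1,\dots$, let $i_k=(k\bmod m)+1$ and compute:

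**Step 1:** $g^k=\frac k{k+1}g^{k-1}+\frac m{k+1}\nabla f_{i_k}(x^k)$.

**Step 2:** $d^k=\arg\min_d\{\langle g^k,d\rangle+\frac\sigma2\|d\|^2+P(x^k+d)\}$.

**Step 3:** $x^{k+1}=x^k+\alpha d^k$.

Any fixed positive definite scaling matrix reduces to this case by a linear change of variables. We call an index $i$ *exempt* if either

- (i) $f_i(x)=\phi(a^Tx)$, where $\phi'$ is an indefinite integral of a function $\phi''$ of bounded variation on $\mathbb R$; or
- (ii) $f_i\in C^2(\mathbb R^n)$ and $\{x^k\}$ is bounded.

Let $\omega_i=0$ for exempt $i$ and $\omega_i=L_i-\mu_i$ otherwise, and put

$$\kappa:=\frac{\alpha m}{4\sigma}\sum_{i=1}^m\omega_i\le\bar\kappa.$$

In the proofs we divide the data by $\sigma$ and subtract a constant, so that $\sigma=1$ and $\min F=0$.

Define $y^k=x^k+d^k$, $p^k=-g^k-d^k$, and $q^k=m\nabla f_{i_k}(x^k)$. Step 2 says that $p^k\in\partial P(y^k)$. Let $\tau=1-\alpha/2$. Fix a multiple $\ell$ of $m$ with $\alpha\ell\ge4$, and write $\Delta u^k=u^{k+\ell}-u^k$ for any sequence. Step 1 gives

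$$(k+1)\Delta g^k+\ell g^{k+\ell}=Q^k:=\sum_{j=1}^\ell q^{k+j}.\tag{4}$$

For $k\ge1$, set $\Gamma_k=1+\max_{j\le k}\max_i\|\nabla f_i(x^j)\|$ and

$$\nu_k=\|d^k\|+\frac{\Gamma_k}k,\qquad \epsilon_k=\frac{\Gamma_{k+2\ell}}k+\sum_{j=k}^{k+2\ell-1}\|d^{j+1}-d^j\|.$$

We will show that $\epsilon_k$ is negligible on average compared with $\nu_k$. We have $\|g^k\|\le m\Gamma_k$, $\Gamma_{k+1}\le\Gamma_k+C\|d^k\|$, and

$$\|d^{k+1}\|-\|d^k\|\le\|g^{k+1}-g^k\|\le2m\Gamma_{k+1}/k.\tag{5}$$

The first inequality holds because the solution $d(x,g)$ of Step 2 is nonexpansive in $g$, and $x\mapsto x+\alpha d(x,g^k)$ is nonexpansive. Consequently $\nu_{k+1}$, $\epsilon_k$, and $q^{k+m}-q^k$ are $O(\nu_k)$. For $0\le j\le2\ell$, the differences $d^{k+j}-d^k$, $g^{k+j}-g^k$, and $p^{k+j}-p^k$ are $O(\epsilon_k)$, while $x^{k+j}-x^k$ and $y^{k+j}-y^k$ equal $\alpha jd^k+O(\epsilon_k)$. We use these facts without further mention.

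For real sequences, write $a_k\simeq b_k$ if

$$a_k-b_k=r_{k+1}-r_k+O(\epsilon_k\nu_k)\quad\text{with}\quad r_k=O(\Gamma_k\nu_k+\nu_k^2),$$

and write $a_k\lesssim b_k$ if $a_k\le a_k'\simeq b_k$ for some $a_k'$. Taking $r_k=a_k+\dots+a_{k+j-1}$ gives, for fixed $j$, the shift rule

$$a_{k+j}\simeq a_k\quad\text{whenever}\quad a_k=O(\Gamma_k\nu_k+\nu_k^2).\tag{6}$$

Finally, let $T_k$ be the trapezoidal error between consecutive visits to a component:

$$T_k=f_{i_k}(x^{k+m})-f_{i_k}(x^k)-\tfrac12\langle\nabla f_{i_k}(x^k)+\nabla f_{i_k}(x^{k+m}),x^{k+m}-x^k\rangle.$$

With $\varphi(t)=f_{i_k}((1-t)x^k+tx^{k+m})$, we have $T_k=\int_0^1(\frac12-t)\varphi''(t)\,dt$. Hence

$$|T_k|\le\tfrac18\Big(\operatorname*{ess\,sup}_{(0,1)}\varphi''-\operatorname*{ess\,inf}_{(0,1)}\varphi''\Big)\le\frac{L_{i_k}-\mu_{i_k}}8\|x^{k+m}-x^k\|^2.\tag{7}$$

The first lemma handles the cyclic order.

**Lemma 2.1.** $\big\langle Q^k,\tfrac12(\Delta x^k+\Delta x^{k+1})\big\rangle\simeq\ell^2\big(f(y^{k+1})-f(y^k)-T_k\big)$.

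*Proof.* Let $S$ be the forward shift, and consider the polynomials

$$A(\zeta)=\frac{(\zeta+1)(\zeta^\ell-1)^2}{2(\zeta-1)},\qquad B(\zeta)=\frac{\ell^2}{2m}(\zeta^{\ell+m}-\zeta^{\ell-m}).$$

By (6), the left side is $\simeq\langle q^{k+\ell},A(S)x^k\rangle$. Both polynomials vanish at the $m$th roots of unity. Moreover,

$$e^{-\ell t}(A-B)(e^t)=2\coth(t/2)\sinh^2(\ell t/2)-\frac{\ell^2}m\sinh(mt)=O(t^3)\quad(t\to0).$$

Thus $A-B=(\zeta^m-1)(\zeta-1)^2\Psi(\zeta)$ for a polynomial $\Psi$. Put $u^k=(S-1)^2\Psi(S)x^k$. Since $\deg(A-B)\le2\ell$, both $u^k$ and $u^{k+m}$ are $O(\epsilon_k)$. Therefore

$$\langle q^{k+\ell},(A-B)(S)x^k\rangle=\langle q^{k+\ell},u^{k+m}-u^k\rangle\simeq\langle q^{k+\ell}-q^{k+\ell+m},u^{k+m}\rangle\simeq0.$$

Again by (6),

$$\langle q^{k+\ell},B(S)x^k\rangle\simeq\frac{\ell^2}{2m}\langle q^k+q^{k+m},x^{k+m}-x^k\rangle=\ell^2(\Phi_{k+1}-\Phi_k-T_k),$$

where $\Phi_k=\sum_{j=k}^{k+m-1}f_{i_j}(x^j)=f(y^k)+O(\Gamma_k\nu_k+\nu_k^2)$. ∎

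The second lemma shows that the regularizer does not lower the threshold. Let $D_k=\langle\Delta p^k,\Delta y^k\rangle$, which is nonnegative.

**Lemma 2.2.** There is a sequence $t_k=O(\epsilon_k\nu_k)$ such that

$$(k+1)\big(D_k-\tau\langle\Delta p^k,\Delta d^k\rangle\big)\ge(k+1)t_{k+1}-kt_k-C\epsilon_k\nu_k.$$

*Proof.* Put $\pi^k=\Delta p^k$, $e^k=\Delta d^k$, and $c_k=\langle\pi^k,e^k\rangle$. Adding the subgradient inequalities around the cycle $y^k,y^{k+\ell},y^{k+2\ell}$ gives $D_k+D_{k+\ell}+\langle\pi^{k+\ell},\Delta y^k\rangle\ge0$. Equivalently,

$$D_k+2D_{k+\ell}\ge\langle\pi^{k+\ell},\Delta y^{k+\ell}-\Delta y^k\rangle=\Big\langle\pi^{k+\ell},\ \alpha\sum_{j=0}^{\ell-1}e^{k+j}+e^{k+\ell}-e^k\Big\rangle.$$

Subtracting consecutive instances of (4) shows that $\Delta g^{k+1}-\Delta g^k=O(\nu_k/k)$. Since $e^k+\pi^k=-\Delta g^k$, it follows that

$$e^{k+j}=e^{k+\ell}+\pi^{k+\ell}-\pi^{k+j}+O(\nu_k/k),\qquad0\le j\le\ell.$$

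With $b_{k,j}=\langle\pi^{k+\ell},\pi^{k+\ell}-\pi^{k+j}\rangle$, we obtain

$$D_k+2D_{k+\ell}-\alpha\ell c_{k+\ell}\ge\alpha\sum_{j=0}^\ell b_{k,j}-b_{k,0}-C\epsilon_k\nu_k/k.\tag{8}$$

Let $\approx$ denote equality up to $t'_{k+1}-t'_k$ with $t'_k=O(\epsilon_k\nu_k)$. For $0\le j\le\ell$, the vectors $\pi^{k+j}$ and $e^{k+j}$ are $O(\epsilon_k)$. Hence the left side of (8) is $\approx3D_k-\alpha\ell c_k$, and

$$2b_{k,j}\approx\|\pi^{k+\ell}-\pi^{k+j}\|^2\approx\|\pi^{k+\ell-j}-\pi^k\|^2.$$

Pairing $j$ with $\ell-j$, we find

$$\alpha\sum_{j=0}^\ell b_{k,j}-b_{k,0}\approx\frac\alpha4\sum_{j=0}^\ell\big(\|\pi^{k+\ell}-\pi^{k+j}\|^2+\|\pi^{k+j}-\pi^k\|^2\big)-\frac12\|\pi^{k+\ell}-\pi^k\|^2.$$

The right side is at least $(\alpha\ell/8-1/2)\|\pi^{k+\ell}-\pi^k\|^2\ge0$. Thus

$$3D_k-\alpha\ell c_k\ge t'_{k+1}-t'_k-C\epsilon_k\nu_k/k.$$

Multiply by $\tau(k+1)/(\alpha\ell)$, and use $3\tau\le\alpha\ell$ and $D_k\ge0$. ∎

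Define the energy

$$E_k=F(y^k)+\frac k{2\alpha\ell^2}\|\Delta x^k\|^2\ge0.$$

Let $T_k^0=|T_k|$ if $i_k$ is exempt, and $T_k^0=0$ otherwise.

**Lemma 2.3.** There are $r_k=O(\Gamma_k\nu_k+\nu_k^2)$ and $s_k=O(k\epsilon_k\nu_k+\nu_k^2)$ such that

$$E_{k+1}-E_k+\frac k{2\ell^2}\|\Delta d^k\|^2\le r_{k+1}-r_k+C\nu_k^2,\tag{9}$$

$$E_{k+1}-E_k+\frac\alpha2(1-\kappa)\nu_k^2\le s_{k+1}-s_k+T_k^0+C\epsilon_k\nu_k.\tag{10}$$

*Proof.* Taking the inner product of (4) with $\Delta y^k$ gives

$$(k+1)D_k+(k+1)\langle\Delta d^k,\Delta y^k\rangle+\ell\langle d^{k+\ell}+p^{k+\ell},\Delta y^k\rangle+\langle Q^k,\Delta y^k\rangle=0.$$

For the second term we use

$$\langle\Delta d^k,\Delta y^k\rangle=\frac1{2\alpha}\big(\|\Delta x^{k+1}\|^2-\|\Delta x^k\|^2\big)+\tau\|\Delta d^k\|^2.$$

Thus that term is

$$\simeq\frac{k+1}{2\alpha}\|\Delta x^{k+1}\|^2-\frac k{2\alpha}\|\Delta x^k\|^2-\frac{\alpha\ell^2}2\|d^k\|^2+\tau(k+1)\|\Delta d^k\|^2.$$

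The third term is at least

$$\ell\langle d^{k+\ell},\Delta y^k\rangle+\ell\big(P(y^{k+\ell})-P(y^k)\big)\simeq\alpha\ell^2\|d^k\|^2+\ell^2\big(P(y^{k+1})-P(y^k)\big).$$

Here (6) applies to $P(y^{k+1})-P(y^k)$ because $p^k$ and $p^{k+1}$ are $O(\Gamma_k+\nu_k)$. For the fourth term we use $y^k=\frac12(x^k+x^{k+1})+\tau d^k$ and Lemma 2.1. Altogether,

$$\ell^2\Big(E_{k+1}-E_k+\frac\alpha2\|d^k\|^2-T_k\Big)+(k+1)D_k+\tau U_k\lesssim0,\tag{11}$$

where $U_k=\langle(k+1)\Delta d^k+Q^k,\Delta d^k\rangle$.

By (6), $\langle Q^k,\Delta d^k\rangle\simeq\langle Q^k-Q^{k+\ell},d^{k+\ell}\rangle=O(\nu_k^2)$. Since $T_k=O(\nu_k^2)$, $D_k\ge0$, and $\tau\ge\frac12$, inequality (9) follows.

On the other hand, (4) gives

$$U_k=-(k+1)\langle\Delta p^k,\Delta d^k\rangle+\ell\langle g^{k+\ell},\Delta d^k\rangle,$$

and $\langle g^{k+\ell},\Delta d^k\rangle\simeq\langle g^{k+\ell}-g^{k+2\ell},d^{k+\ell}\rangle\simeq0$. So Lemma 2.2 applies to the last two terms of (11). By (7),

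$$T_k-T_k^0\lesssim\frac{\alpha^2m^2}8\omega_{i_k}\|d^k\|^2\simeq\frac{\alpha\kappa}2\|d^k\|^2.$$

In the last step, $\omega_{i_k}$ differs from its mean by $\chi_{k+1}-\chi_k$ for a periodic sequence $\chi_k$, and $(\chi_{k+1}-\chi_k)\|d^k\|^2\simeq0$. Since $\|d^k\|^2=\nu_k^2+O(\epsilon_k\nu_k)$ and $\Gamma_k\le k\epsilon_k$, we obtain (10). ∎

For $0\le\theta<1$, put $V_N=1+\sum_{k=1}^Nk^\theta\nu_k^2$. Note that $V_{N+1}\le CV_N$.

**Lemma 2.4.** We have $E_N+\Gamma_N^2\le CV_N$. If $V_N\to\infty$, then

$$\sum_{k=1}^Nk^\theta(\epsilon_k\nu_k+T_k^0)=o(V_N).$$

*Proof.* Summing (9) gives $E_N\le C(V_N+\Gamma_N\sqrt{V_N})$. Assumption 2 at $y^1,\dots,y^N$, together with the Lipschitz continuity of the gradients, gives the same bound for $\Gamma_N^2$. The first assertion follows.

Let $V_N\to\infty$. Since $\sum k^{\theta-2}<\infty$,

$$\sum_{k\le N}k^{\theta-2}\Gamma_{k+2\ell}^2\le C\sum_{k\le N}k^{\theta-2}V_k=o(V_N).\tag{12}$$

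The inequality $\langle p^{k+1}-p^k,y^{k+1}-y^k\rangle\ge0$ and (5) yield

$$\frac\alpha2\big(\|d^{k+1}\|^2-\|d^k\|^2\big)+\tau\|d^{k+1}-d^k\|^2\le C\nu_k\Gamma_{k+1}/k.$$

Multiply by $k^\theta$ and sum. By (12), the Cauchy–Schwarz inequality, and $\sum_{k\le N}k^{\theta-1}\nu_k^2=o(V_N)$, we get $\sum_{k\le N}k^\theta\|d^{k+1}-d^k\|^2=o(V_N)$. Hence $\sum_{k\le N}k^\theta\epsilon_k^2=o(V_N)$, and so $\sum_{k\le N}k^\theta\epsilon_k\nu_k=o(V_N)$.

Now fix an exempt index and a block of $J$ consecutive visits to it, $k_t=k+tm$ for $0\le t<J$. Put

$$h^t=x^{k_t+m}-x^{k_t},\qquad\varrho=\sum_{t<J-1}\|h^{t+1}-h^t\|\le C\sum_t\epsilon_{k_t}.$$

We claim that

$$\sum_t|T_{k_t}|\le\delta_J\sum_t\|h^t\|^2+C_J\varrho^2,\tag{13}$$

where $\delta_J$ and $C_J$ do not depend on the block, and $\delta_J\to0$ as $J\to\infty$.

In case (i), suppose first that the numbers $a^Th^t$ are all positive or all negative. Then the open intervals between $a^Tx^{k_t}$ and $a^Tx^{k_t+m}$ are disjoint. By (7) and the bounded variation of $\phi''$,

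$$\sum_t|T_{k_t}|\le C\max_t\|h^t\|^2\le2C\Big(\frac1J\sum_t\|h^t\|^2+\varrho^2\Big).$$

Otherwise $|a^Th^t|\le\|a\|\varrho$ for every $t$, so $|T_{k_t}|\le C\varrho^2$.

In case (ii), let $R$ be the diameter of $\{x^k\}$. Since $\|\sum_th^t\|\le R$, we have $\|h^t\|\le R/J+\varrho$. If $\varrho\ge R/J$, then $|T_{k_t}|\le C\varrho^2$. Otherwise $\|h^t\|\le2R/J$, and (13) follows from (7) and the uniform continuity of the Hessian on bounded sets.

Partition the visits up to time $N$ into blocks, counting backward from $N$. In a block starting after time $Jm$, the weights $k^\theta$ differ by a factor of at most 2. The remaining visits contribute a constant depending on $J$. Thus (13) gives $\limsup_NV_N^{-1}\sum_{k\le N}k^\theta T_k^0\le C\delta_J$. Let $J\to\infty$. ∎

## 3. Convergence analysis

We now combine Lemmas 2.3 and 2.4.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and suppose that $\kappa<1$. Then Algorithm 1 has the following properties.

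(a) $\{x^k\}$ is bounded, $\sum_k\|d^k\|^2<\infty$, and $\|d^k\|=O(k^{-1/3})$.

(b) If $f$ is convex, then $F(x^k)-\min F=O(k^{-\theta})$ for every $\theta<(1-\kappa)/3$.

(c) If $P\equiv0$, then $\sum_{k\ge1}\|\nabla f(x^k)\|^2/k<\infty$. In particular, some cluster point is stationary.

*Proof.* We begin with a consequence of $V_N\to\infty$. Let $w_1=1$ and $w_k=k^\theta-(k-1)^\theta$ for $k\ge2$. For any sequence,

$$\sum_{k=1}^Nk^\theta(a_{k+1}-a_k)=N^\theta a_{N+1}-\sum_{k=1}^Nw_ka_k.\tag{14}$$

Apply this to (10) with

$$a_k=E_k-s_k=F(y^k)+\frac\alpha2k\nu_k^2+O(k\epsilon_k\nu_k+\nu_k^2).$$

If $V_N\to\infty$, Lemma 2.4 implies $\liminf_k\epsilon_k/\nu_k=0$. Hence $a_{N+1}\ge0$ for infinitely many $N$. Since $kw_k=(\theta+o(1))k^\theta$, along these $N$ we have

$$\frac\alpha2(1-\kappa-\theta)V_N\le\sum_{k=1}^Nw_kF(y^k)+o(V_N).\tag{15}$$

(a) For $\theta=0$, the sum in (15) equals $F(y^1)$, so $V_N\to\infty$ is impossible. Thus $\sum\nu_k^2<\infty$. By Lemma 2.4, $E_k$ and $\Gamma_k$ are bounded, and hence so are $y^k$ and $x^k$.

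For large $k$, some $j\in[k-k^{2/3},k]$ has $\|d^j\|\le Ck^{-1/3}$. By (5), $\|d^k\|\le\|d^j\|+Ck^{-1/3}$.

(b) Let $0<\theta<(1-\kappa)/3$, let $x^*$ be a minimizer, and put

$$W_k=(k+1)\big(\langle g^k,y^k-x^*\rangle+P(y^k)-P(x^*)\big).$$

Since $p^k\in\partial P(y^k)$, we have $W_k\le-(k+1)\langle d^k,y^k-x^*\rangle\le Ck^{2/3}$. As in the analysis of dual averaging, Step 1 gives

$$\begin{aligned}W_{k+1}-W_k={}&\langle q^{k+1},y^{k+1}-x^*\rangle+P(y^{k+1})-P(x^*)\\&+(k+1)\big[\langle g^k,y^{k+1}-y^k\rangle+P(y^{k+1})-P(y^k)\big].\end{aligned}$$

The bracket is at least $-\langle d^k,y^{k+1}-y^k\rangle\ge-\alpha\nu_k^2-C\epsilon_k\nu_k$.

Over $m$ consecutive indices $j$ starting at $k$, the sum of $\langle q^j-\nabla f(y^j),y^j-x^*\rangle$ is $O(\nu_k)$. We may therefore sum the last display and replace $q^j$ by $\nabla f(y^j)$ at a cost of $O(N^{2/3})$. By convexity of $f$,

$$\sum_{k=1}^N\big(F(y^k)-\alpha k\nu_k^2-Ck\epsilon_k\nu_k\big)\le CN^{2/3}\quad\text{for all }N.$$

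Since $\theta<1/3$, summation by parts against the decreasing weights $k^{\theta-1}$ gives

$$\sum_{k=1}^Nk^{\theta-1}F(y^k)\le C+\alpha V_N+C\sum_{k=1}^Nk^\theta\epsilon_k\nu_k.\tag{16}$$

If $V_N\to\infty$, then (15), (16), and Lemma 2.4 give $1-\kappa-\theta\le2\theta$, contrary to the choice of $\theta$. So $V_N$ is bounded, and (16) shows that $\sum k^{\theta-1}E_k<\infty$.

Now apply (14) to (9) with $a_k=E_k-r_k$. Since $r_k=O(k^{-1/3})$, we obtain $F(y^k)\le E_k=O(k^{-\theta})$. The inequality $F(x^{k+1})\le(1-\alpha)F(x^k)+\alpha F(y^k)$ transfers this rate to $x^k$.

(c) Here $g^k=-d^k$. Since $Q^k=\ell\nabla f(x^k)+O(\nu_k)$, equation (4) gives

$$\|\nabla f(x^k)\|^2/k\le C\big(k\|\Delta d^k\|^2+\nu_k^2\big).$$

The right side is summable by (9) and part (a). ∎

**Corollary 3.2.** Suppose that either

- the losses have the forms (2) and $F$ has bounded level sets; or
- Assumption 1 holds, $f$ is convex, every $f_i$ is $C^2$, and $\operatorname{dom}P$ is bounded.

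Then, for every $\alpha\in(0,1]$, $\sigma>0$, and $x^0\in\operatorname{dom}P$, we have $F(x^k)-\min F=O(k^{-\theta})$ for all $\theta<1/3$.

*Proof.* Assumptions 1 and 2 hold and every index is exempt, so $\kappa=0$. ∎

## 4. Worst-case examples

We next show that the condition $\bar\kappa<1$ cannot be weakened, even to $\bar\kappa\le1$.

**Theorem 4.1.** Let $m\ge1$, $\alpha\in(0,1]$, $\sigma>0$, and $0\le\mu_i<L_i$ be given. Put $\gamma=\max\{0,1-\bar\kappa\}/4$. There are a problem in $\mathbb R^5$ with $P\equiv0$, satisfying Assumptions 1 and 2, and a starting point, such that $\{x^k\}$ is bounded and

$$\liminf_{k\to\infty}k^\gamma\|\nabla f(x^k)\|>0,\qquad\liminf_{k\to\infty}k^{2\gamma}\big(F(x^k)-\min F\big)>0.$$

We prescribe a trajectory and interpolate its gradients by means of [3, Theorem 2.4], which states the following. Suppose that $M>0$ and that $\psi:X\to\mathbb R$ and $G:X\to\mathbb R^n$, with $X\subset\mathbb R^n$, satisfy

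$$\psi(x)\ge\psi(y)+\langle G(y),x-y\rangle+\frac1{2M}\|G(x)-G(y)\|^2\qquad(x,y\in X).\tag{17}$$

Then the convex envelope of $\inf_{y\in X}\{\psi(y)+\langle G(y),\cdot-y\rangle+\frac M2\|\cdot-y\|^2\}$ has an $M$-Lipschitz gradient, and it has values $\psi$ and gradients $G$ on $X$. For bounded data this envelope is at least $\frac M4\|\cdot\|^2-C$, so it is coercive.

*Proof of Theorem 4.1.* Take $\sigma=1$. If $\bar\kappa>1$, increase the $\mu_i$, keeping $\mu_i<L_i$, until $\bar\kappa=1$. This only shrinks the class of problems. Put

$$c_i=\tfrac12(L_i+\mu_i),\qquad\beta_i=\tfrac12(L_i-\mu_i),\qquad c=\sum_ic_i.$$

For $P\equiv0$, Algorithm 1 is the recursion

$$\mathcal Lx^k:=(k+1)(x^{k+1}-x^k)-k(x^k-x^{k-1})=-\alpha m\nabla f_{i_k}(x^k),\qquad k\ge0.\tag{18}$$

*Parameters.* For $0<\eta<\min_i\beta_i/2$, put $\Omega_1=\sqrt{\alpha c}$ and $\Omega_2=\sqrt{\alpha(c+m\eta)}$. Let $\xi_k$ be the iterates for the scalar components $\frac12(c_i+\eta)\xi^2$, starting from $\xi_0=1$. By Theorem 3.1, $\xi_k\to0$ and $\xi_{k+1}-\xi_k=O(k^{-1/3})$.

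Each $\xi_k$ is a polynomial in $\eta$ of degree exactly $k$. So for all but countably many $\eta$, the $\xi_k$ are nonzero and distinct, and then

$$\inf_{l>k}|\xi_l-\xi_k|>0\quad\text{for every }k.\tag{19}$$

By the Borel–Cantelli lemma, for almost every $\eta$ there is $c_0>0$ such that

$$|n_1\Omega_2/\Omega_1-n_2|\ge c_0n_1^{-2}\quad\text{for all integers }n_1\ne0\text{ and }n_2.\tag{20}$$

Fix $\eta$ with both properties. Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, with the real inner product. Let $\Pi$ be the projection that sets the first complex coordinate to zero, and let $A_i=c_iI+\eta\Pi$.

*The trajectory.* Define $Z=(Z_1,Z_2)$ by

$$Z_j(t)=\rho_j(t)e^{2\mathrm i\Omega_j\sqrt t},\qquad\rho_1(t)=t^{-\gamma}(1+t^{-1/8}),\qquad\rho_2(t)=t^{-\gamma-1/8}.$$

The $r$th derivative of $Z_j$ is $O(\rho_jt^{-r/2})$. Taylor's formula gives $\mathcal LZ_j=(tZ_j')'+O(\rho_j/t)$ at $t=k$. Differentiating, we find

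$$\mathcal LZ_j=-\Omega_j^2Z_j+\Big(\frac12+\frac{2k\rho_j'}{\rho_j}\Big)Z_j'+O(\rho_j/k).\tag{21}$$

For $j=1$, the coefficient in parentheses is $\frac{\bar\kappa}2-\frac14k^{-1/8}+O(k^{-1/4})$.

Choose real $m$-periodic sequences $a_k,b_k$ with

$$\begin{aligned}a_{k+1}-2a_k+a_{k-1}&=\alpha(c-mc_{i_k}),\\ b_{k+1}-2b_k+b_{k-1}&=\tfrac14\alpha m^2\beta_{i_k}-\tfrac12\bar\kappa-(a_{k+1}-a_{k-1}).\end{aligned}$$

They exist because both right sides have mean zero, the second by (3). Put $z^0=0$ and

$$z^k=Z(k)+\frac{a_kZ(k)+b_kZ'(k)}k\qquad(k\ge1).$$

Applying $\mathcal L$ to the fraction gives

$$\alpha(c-mc_{i_k})Z(k)+\big(\tfrac14\alpha m^2\beta_{i_k}-\tfrac12\bar\kappa\big)Z'(k)+O(k^{-\gamma-1}).$$

Define $u^k\in\mathbb C^2$ by $\mathcal Lz^k=-\alpha m(A_{i_k}z^k+u^k)$. Let $v_k=m|Z_1'(k)|$, which has exact order $k^{-\gamma-1/2}$. By (21),

$$u_1^k=-\frac14\Big(\beta_{i_k}-\frac{k^{-1/8}}{\alpha m^2}\Big)mZ_1'(k)+O(v_kk^{-1/4}),\qquad u_2^k=O(v_kk^{-1/8}).\tag{22}$$

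Finally, set $x^k=(z^k,\Lambda\xi_k)$, where $\Lambda$ will be large. This sequence is bounded. It satisfies (18) provided that $\nabla f_{i_k}(x^k)=A_{i_k}x^k+u^k$, where $u^k$ has fifth coordinate zero.

*Interpolation.* Fix $i$. On the points $x^k$ with $i_k=i$, prescribe

$$\psi(x^k)=\tfrac12\langle x^k,(A_i-\mu_iI)x^k\rangle,\qquad G(x^k)=(A_i-\mu_iI)x^k+u^k,$$

and take $M=2\beta_i$. Expanding the square shows that (17), for both orders of a pair $k<l$, is equivalent to

$$2\beta_i|\langle u^k+u^l,h\rangle|+\|\eta\Pi h+u^l-u^k\|^2\le\beta_i^2\|h\|^2,\qquad h=x^l-x^k.\tag{23}$$

The fifth coordinate contributes $(\beta_i^2-\eta^2)\Lambda^2(\xi_l-\xi_k)^2$ to the right side minus the left side. The sequences $z^k$ and $u^k$ are bounded. So, given any $K$, (19) lets us choose $\Lambda$ such that (23) holds for all pairs with $k<K$. It remains to prove (23) for all large $k$ and all $l=k+jm$, $j\ge1$, with $h=z^l-z^k$.

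Since $u^k,u^l=O(v_k)$ and $\eta<\beta_i/2$, there is $C_0$ such that (23) holds whenever $\|h\|\ge C_0v_k$. Suppose that $\|h\|<C_0v_k$. Then $Z(l)-Z(k)=O(v_k)$, so

$$\frac{Z_1(l)}{Z_1(k)}=1+O(k^{-1/2}),\qquad\frac{Z_2(l)}{Z_2(k)}=1+O(k^{-3/8}).$$

The modulus of the second ratio gives $l/k=1+O(k^{-3/8})$. Hence $s:=\sqrt l-\sqrt k=O(k^{1/8})$. The arguments give integers $n_1,n_2$ with

$$\Omega_1s/\pi=n_1+O(k^{-1/2}),\qquad\Omega_2s/\pi=n_2+O(k^{-3/8}).$$

If $n_1\ne0$, then (20) gives $k^{-1/4}=O(k^{-3/8})$, which is impossible for large $k$. Thus $n_1=0$ and $s=O(k^{-1/2})$, so $j$ is bounded independently of $k$.

For bounded $j$, we have $h_1=jmZ_1'(k)+O(v_kk^{-1/2})$ and $h_2=O(v_kk^{-1/8})$. By (22), the right side of (23) minus its left side equals

$$v_k^2\Big(\beta_i^2(j^2-j)+\frac{j\beta_i}{\alpha m^2}k^{-1/8}+O(k^{-1/4})\Big),$$

which is positive for large $k$. Hence one choice of $\Lambda$ gives (23) for all pairs and all $i$.

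*Conclusion.* Let $f_i$ be the interpolating function plus $\frac{\mu_i}2\|\cdot\|^2$. These functions are convex and coercive and satisfy Assumption 1, so Assumption 2 holds as well. By (18), Algorithm 1 started at $x^0$ generates $\{x^k\}$.

Both $x^{k+1}-x^k$ and $u^k$ are $O(k^{-1/3})$. Summing the prescribed gradients over one cycle therefore shows that the first complex coordinate of $\nabla f(x^k)$ is $cZ_1(k)+O(k^{-1/3})$. Since $c>0$ and $\gamma\le1/4$, the first assertion follows. The second follows from $f(x)-\min f\ge\|\nabla f(x)\|^2/(2\sum_iL_i)$. ∎

Theorems 3.1 and 4.1 together give the exact range.

**Corollary 4.2.** Let $0\le\mu_i<L_i$. Algorithm 1 achieves $F(x^k)\to\min F$, from every starting point, on every problem that has bounded level sets and satisfies Assumption 1, if and only if

$$\frac\alpha\sigma<\frac4{m\sum_{i=1}^m(L_i-\mu_i)}.$$

**Remark 4.3.** For $\bar\kappa\ge1$, the convergence for $C^2$ functions cannot be uniform. In the example above, let $P$ be the indicator function of a closed ball containing all $x^k$, all $y^k$, and a minimizer. This does not change the iterates. Now mollify the $f_i$, which preserves $\mu_i$ and $L_i$. By Corollary 3.2, the method converges on each mollified problem. But for each fixed $k$, its error tends to the error in Theorem 4.1 as the mollification is removed. Thus Corollary 3.2 cannot be obtained from a worst-case bound involving only the parameters of the method, the curvature bounds, and the diameter of the domain.

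## 5. Conclusions and extensions

The constant stepsizes for which the running-average method converges on all convex problems with given curvature bounds are exactly those with $\bar\kappa<1$. The limit depends on the variation of the curvature rather than its size, and a nonsmooth regularizer does not lower it. For the standard losses, and for $C^2$ functions on bounded domains, there is no limit.

Our rates are asymptotic, and their constants may be very large for large stepsizes. We have located the best exponent only between $(1-\bar\kappa)/3$ and $(1-\bar\kappa)/2$. For nonconvex $f$ with a nonzero regularizer, we have proved only Theorem 3.1(a) and make no claim of stationarity. We also do not know the smallest dimension in which Theorem 4.1 holds.
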